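# A short proof of global error bounds for regularized gap functions of weak vector variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Li's global error bounds for variational inequalities and weak vector variational inequalities on a closed convex subset of $R^n$. As in the original theorems, the mapping is continuously differentiable, its (scalarized) Jacobian is uniformly positive along the residual direction at feasible nonsolutions, and the regularizing term satisfies smoothness, strong convexity and sign conditions. The proof needs neither coercivity nor an upper bound on the regularization parameter, and it gives the best possible constant under these assumptions.

**MSC:** 49K40; 90C31

**Keywords:** error bound; regularized gap function; weak vector variational inequality

## 1 Introduction

Let $K\subseteq R^n$ be nonempty, closed and convex, and let $C\subseteq R^m$ be a pointed closed convex cone with nonempty interior. Given a continuously differentiable mapping $F$ from $R^n$ to the $m\times n$ matrices, the weak vector variational inequality (WVVI) of Giannessi [1] asks for $x^*\in K$ with

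$$F(x^*)(x-x^*)\notin-\operatorname{int}C,\quad\forall x\in K.$$

For $m=1$ and $C=R_+$, this is the classical variational inequality (VI).

An error bound estimates the distance from a feasible point to the solution set by a computable quantity, such as the regularized gap function of Fukushima [2] or its generalizations [3, 4]. Under strong monotonicity, such bounds were obtained for (VI) by Huang and Ng [5] and by Ng and Tan [6], and for (WVVI) by Charitha and Dutta [7]. Li [8, Theorems 2.1 and 3.1] replaced strong monotonicity by coercivity and positivity of the Jacobian in one direction at each point, with a restriction on the regularization parameter. Related nonmonotone results concern D-gap functions [9, 10] and Ky Fan inequalities [11].

The proof in [8] uses an existence theorem for coercive problems, the differentiability theorem for the gap function, a lower bound for that function in terms of the residual, and the error bound criterion of Ng and Zheng [12]. It ends with a distinction of two cases. We prove both theorems of [8] without these ingredients. We minimize the square root of the gap function plus a multiple of the distance to the given point, and show that the minimizer is a solution. Only elementary calculus and the attainment of minima on compact sets are used.

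Several of the ideas are borrowed. The descent direction comes from [2, 3], and its use with the square root of the gap function from [5, 8]. Adding a distance term is the finite-dimensional proof of Ekeland's principle [13]; that principle underlies descent criteria for error bounds, see [14] for a recent account. Our comparison of two maxima is one half of Danskin's argument [15]. The main new step is the chain of inequalities (7), which replaces both the residual bound and the case distinction. It also removes the restriction on the parameter and gives the optimal constant.

Section 2 treats (VI), and Section 3 deduces the result for (WVVI) by scalarization.

## 2 An error bound for (VI)

Let $f:R^n\to R^n$ be continuously differentiable, and denote the solution set of (VI) by

$$S:=\{x\in K:\langle f(x),y-x\rangle\ge0,\ \forall y\in K\}.$$

Fix $\gamma>0$ and a function $\varphi:R^n\times R^n\to R$. We write $\nabla_1,\nabla_2$ for the partial gradients. As in [8], we assume throughout that there are $\alpha,\beta>0$ such that, for all $x,y,y'\in R^n$:

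- (P1) $\varphi$ is continuously differentiable;
- (P2) $\varphi(x,y)\ge0$, with equality exactly when $x=y$;
- (P3) $\varphi(x,y')-\varphi(x,y)\ge\langle\nabla_2\varphi(x,y),y'-y\rangle+\beta\|y'-y\|^2$;
- (P4) $\|\nabla_2\varphi(x,y')-\nabla_2\varphi(x,y)\|\le\alpha\|y'-y\|$.

The generalized regularized gap function is

$$f_\gamma(x):=\max_{y\in K}L(x,y),\qquad L(x,y):=\langle f(x),x-y\rangle-\gamma\varphi(x,y).$$

The function $L$ is continuously differentiable, and $L(x,\cdot)$ is strongly concave by (P3). Hence the maximum is attained at a unique point $y_\gamma(x)\in K$, which satisfies the first-order condition

$$\langle\nabla_2L(x,y_\gamma(x)),u-y_\gamma(x)\rangle\le0,\quad\forall u\in K.\tag{1}$$

We say that $\sqrt{f_\gamma}$ has a *global error bound with modulus* $\tau$ if $d(x,S)\le\tau\sqrt{f_\gamma(x)}$ for all $x\in K$. As in the proofs of [8], only feasible points are considered, since $f_\gamma$ may be negative outside $K$.

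We first record some standard facts.

**Proposition 2.1** *The function $f_\gamma$ is lower semicontinuous and nonnegative on $K$. If $x\in K\setminus S$, then $y_\gamma(x)\ne x$ and $f_\gamma(x)>0$.*

*Proof* A supremum of continuous functions is lower semicontinuous, and $f_\gamma(x)\ge L(x,x)=0$ for $x\in K$. By (P2), $\nabla_2\varphi(x,x)=0$, so $\nabla_2L(x,x)=-f(x)$. Thus, if $y_\gamma(x)=x$, then (1) says that $x\in S$. If $y_\gamma(x)\neq x$, uniqueness of the maximizer gives $f_\gamma(x)>L(x,x)=0$. □

Let $\mu>0$. At a point $x\in K$, with $y=y_\gamma(x)$ and residual $w=y-x$, consider the conditions

$$\langle\nabla_1\varphi(x,y)+\nabla_2\varphi(x,y),w\rangle\ge0,\tag{2}$$

$$\langle w,\nabla f(x)w\rangle\ge\mu\|w\|^2.\tag{3}$$

Condition (P5) of [8] requires (2) on $K$, and the Jacobian condition of [8, Theorem 2.1] requires (3) on $K\setminus S$. Put

$$\kappa:=\max_{0\le t\le1}\Big(\mu t-\frac{\gamma\alpha}{2}t^2\Big)=\begin{cases}\mu^2/(2\gamma\alpha),&\mu\le\gamma\alpha,\\ \mu-\gamma\alpha/2,&\mu>\gamma\alpha.\end{cases}\tag{4}$$

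For (VI) one takes $T=S$ in the next theorem. A larger $T$ is used in Section 3.

**Theorem 2.1** *Let $S\subseteq T\subseteq K$, and suppose that (2) and (3) hold at every point of $K\setminus T$. Then $T$ is nonempty and*

$$d(x,T)\le\sqrt{f_\gamma(x)/\kappa},\quad\forall x\in K.$$

*Proof* Fix $x\in K$ and $0<c<\sqrt\kappa$. The function $\sqrt{f_\gamma}+c\|\cdot-x\|$ has compact sublevel sets in $K$, so it attains its minimum over $K$ at some $z$. Comparison with its value at $x$ gives $c\|z-x\|\le\sqrt{f_\gamma(x)}$. It suffices to prove that $z\in T$, since we may then let $c\uparrow\sqrt\kappa$.

Suppose that $z\notin T$. Put $y:=y_\gamma(z)$, $w:=y-z\ne0$, $g:=f_\gamma(z)>0$, and

$$p:=\langle\nabla_2L(z,y),w\rangle,\qquad q:=-\langle\nabla_1L(z,y),w\rangle.$$

We obtain incompatible lower and upper bounds for $q$.

*Lower bound.* Taking $u=z$ in (1) gives $p\ge0$. By (P4),

$$g=L(z,y)-L(z,z)=\int_0^1\langle\nabla_2L(z,z+sw),w\rangle\,ds\le p+\frac{\gamma\alpha}{2}\|w\|^2.\tag{5}$$

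The terms $\langle f(z),w\rangle$ cancel in $q-p$, so (2) and (3) give

$$q-p=\langle w,\nabla f(z)w\rangle+\gamma\langle\nabla_1\varphi(z,y)+\nabla_2\varphi(z,y),w\rangle\ge\mu\|w\|^2.\tag{6}$$

Let $t\in(0,1]$ attain the maximum in (4). Using (6) with $tp\ge t^2p$, then (5), and then $a^2+b^2\ge2ab$, we get

$$tq\ \ge\ t^2p+\mu t\|w\|^2\ \ge\ t^2g+\kappa\|w\|^2\ \ge\ 2t\sqrt{\kappa g}\,\|w\|.\tag{7}$$

Thus $q\ge2\sqrt{\kappa g}\,\|w\|$.

*Upper bound.* For $0<s\le1$, let $z_s:=z+sw\in K$ and $y_s:=y_\gamma(z_s)$. From $L(z_s,y_s)\ge L(z_s,y)$ and (P3), followed by (1) at $z$ with $u=y_s$, we have

$$\gamma\beta\|y_s-y\|^2\le\langle\nabla_2L(z_s,y),y_s-y\rangle\le\langle\nabla_2L(z_s,y)-\nabla_2L(z,y),y_s-y\rangle.$$

Since $\nabla_2L$ is continuous, $y_s\to y$ as $s\downarrow0$.

The minimality of $z$ and the triangle inequality give $\sqrt{f_\gamma(z_s)}\ge\sqrt g-cs\|w\|$, and the right side is positive for small $s$. Squaring, and then using $g\ge L(z,y_s)$ and the mean value theorem, we obtain

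$$-2cs\sqrt g\,\|w\|\le f_\gamma(z_s)-g\le L(z_s,y_s)-L(z,y_s)=s\langle\nabla_1L(\zeta_s,y_s),w\rangle$$

for some $\zeta_s$ between $z$ and $z_s$. Dividing by $s$ and letting $s\downarrow0$ yields $q\le2c\sqrt g\,\|w\|$. As $c<\sqrt\kappa$, this contradicts the lower bound. □

The first example below shows that $\kappa$ cannot be increased for any values of $\mu,\gamma,\alpha$. The second lies outside the scope of [8].

**Example 2.1** Take $K=[0,+\infty)$, $f(x)=\mu x$ and $\varphi(x,y)=\frac\alpha2|x-y|^2$, with any $\beta\in(0,\alpha/2]$. Then $S=\{0\}$, and (2) and (3) hold with equality. For $x>0$, the substitution $y=(1-t)x$ gives

$$f_\gamma(x)=x^2\max_{t\le1}\Big(\mu t-\frac{\gamma\alpha}2t^2\Big)=\kappa\,d(x,S)^2.$$

**Example 2.2** Take $K=R^2$, $f(x)=(x_1-\sin x_2,\,0)$ and $\varphi(x,y)=\frac12\|x-y\|^2$. Here $w=-f(x)/\gamma$, so (2) and (3) hold with $\mu=1$, and Theorem 2.1 applies. The mapping $f$ is neither monotone nor coercive, and $S$ is the curve $x_1=\sin x_2$.

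We now recover [8, Theorem 2.1] with its stated modulus and without its coercivity assumption.

**Corollary 2.1** *Suppose that (2) and (3) hold on $K\setminus S$ and that $\gamma(\alpha-2\beta)<\mu$. Then $\sqrt{f_\gamma}$ has a global error bound with modulus*

$$\tau(\mu):=\max\left\{\frac{2\sqrt{\beta\gamma}}{\mu+2\gamma\beta-\gamma\alpha},\ \frac{2\sqrt{\beta\gamma}}{\beta\gamma}\right\}.$$

*Proof* By Theorem 2.1, it is enough to check that $\kappa\ge\tau(\mu)^{-2}$. Adding (P3) to the same inequality with $y,y'$ interchanged, and using (P4), shows that $\delta:=\gamma(\alpha-2\beta)\ge0$. Let $\rho:=\min\{\mu-\delta,\beta\gamma\}>0$ and $t:=\rho/(2\beta\gamma)\in(0,\frac12]$. Then

$$\kappa\ge(\rho+\delta)t-\Big(\beta\gamma+\frac\delta2\Big)t^2\ge\rho t-\beta\gamma t^2=\frac{\rho^2}{4\beta\gamma}=\tau(\mu)^{-2}.\qquad\square$$

**Remark 2.1** If $f$ is strongly monotone with modulus $\mu$ and $x^*$ solves (VI), the bound with constant $\kappa$ follows directly by evaluating $L(x,\cdot)$ at $x+t(x^*-x)$; compare [16] for $t=1$. We claim no novelty in that case. That argument is not available under (3), which concerns only one direction at each point.

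## 3 An error bound for (WVVI)

Let $S_W$ be the solution set of (WVVI). Fix $e\in\operatorname{int}C$ and put

$$B_e^*:=\{\xi\in R^m:\langle\xi,e\rangle=1\text{ and }\langle\xi,v\rangle\ge0,\ \forall v\in C\}.$$

This set is nonempty, being a base of the dual cone of $C$. For $\xi\in B_e^*$, let $\xi\circ F:=\sum_{i=1}^m\xi_iF_i$, where the $F_i$ are the rows of $F$. Write $S_\xi$ and $f_\gamma(\cdot,\xi)$ for the solution set and the gap function of (VI) with $f=\xi\circ F$. The gap function of (WVVI) considered in [8] is

$$\phi_\gamma(x):=\inf_{\xi\in B_e^*}f_\gamma(x,\xi).$$

It is written there as a minimum; we do not need the infimum to be attained. The following inclusion is well known [17].

**Lemma 3.1** *$S_\xi\subseteq S_W$ for every $\xi\in B_e^*$.*

*Proof* Let $x\in K\setminus S_W$. There is $y\in K$ with $v:=F(x)(y-x)\in-\operatorname{int}C$, so $-v-\varepsilon e\in C$ for some $\varepsilon>0$. Hence $\langle(\xi\circ F)(x),y-x\rangle=\langle\xi,v\rangle\le-\varepsilon$, and $x\notin S_\xi$. □

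**Theorem 3.1** *Let $\mu>0$. Suppose that, for every $\xi\in B_e^*$, conditions (2) and (3) hold on $K\setminus S_W$ for the mapping $f=\xi\circ F$ and its maximizer $y_\gamma$. Then $S_W$ is nonempty and*

$$d(x,S_W)\le\sqrt{\phi_\gamma(x)/\kappa},\quad\forall x\in K.$$

*If also $\gamma(\alpha-2\beta)<\mu$, then $d(x,S_W)\le\tau(\mu)\sqrt{\phi_\gamma(x)}$ for all $x\in K$.*

*Proof* By Lemma 3.1, Theorem 2.1 applies to each $\xi\circ F$ with $T=S_W$. Thus $S_W\neq\emptyset$ and $\kappa\,d(x,S_W)^2\le f_\gamma(x,\xi)$ for all $x\in K$ and $\xi\in B_e^*$. Take the infimum over $\xi$. The last assertion follows from the inequality $\kappa\ge\tau(\mu)^{-2}$ proved in Corollary 2.1. □

**Remark 3.1** Theorem 3.1 contains [8, Theorem 3.1]. The case $S_W=K$ is trivial. Otherwise, let $\mu_\xi$ be the largest constant for which $\xi\circ F$ satisfies (3) on $K\setminus S_W$. The hypothesis in [8] is that $\mu:=\min_\xi\mu_\xi$ exceeds $\gamma(\alpha-2\beta)\geq0$, together with (2) and coercivity. The modulus stated there is $\max_\xi\tau(\mu_\xi)$, which equals $\tau(\mu)$ because $\tau$ is nonincreasing. Example 2.1, with $m=1$, shows that $\kappa$ is optimal in Theorem 3.1 as well.

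**Remark 3.2** The set $T$ also settles a point passed over in [8]. There the scalar theorem is applied to a minimizing $\xi$, which requires (3) on $K\setminus S_\xi$, although (3) is assumed only on $K\setminus S_W$. The two requirements differ. Take $K=R$, $C=R^3_+$, $e=(1,1,1)$, $\gamma=1$, $\varphi(x,y)=\frac12|x-y|^2$ and

$$F(x)=(10(x-1),\ 10(x+1),\ x^3)^{\top}.$$

Then $S_W=[-1,1]$, every $\xi\circ F$ is coercive, and Theorem 3.1 applies with $\mu=3$. At $x=2$, the only minimizing $\xi$ is $(0,0,1)$. For this $\xi$ we have $S_\xi=\{0\}$ and $f_\gamma(x,\xi)=x^6/2$, so $\sqrt{f_\gamma(\cdot,\xi)}$ has no global error bound relative to $S_\xi$.
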